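# Limits of Iterated Relaxations Beyond Odd-K₄-Free Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary pairwise graphical models, the triplet-consistent LP relaxation is tight for all valid potentials iff the signed graph has no odd-K₄ minor. This covers almost balanced models and planar models with two odd faces. One round of lift-and-project or of split cuts on the local polytope also suffices for these models, and we ask whether further rounds extend the guarantee. We construct n-variable models with no two disjoint frustrated cycles that need Ω(log n) rounds of the Lovász–Schrijver semidefinite operator, lifting on the model's variables. We also show that Ω(log log n) rounds of all split cuts can be needed, both for this class and for planar models with four odd faces. The bounds hold for unweighted stable set problems. For signed-minor-closed classes with boundedly many disjoint frustrated cycles, we deduce exactly when a fixed number of rounds is tight.

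## 1 INTRODUCTION

*Maximum a posteriori* (MAP) inference is commonly relaxed to a linear program (LP) over the local polytope LOC. This relaxation is tight for balanced models. Weller (2016) showed that the smaller triplet-consistent polytope TRI is tight for all potentials respecting the edge signs iff the signed graph has no odd-K₄ minor. The two main families of high treewidth covered by this result are almost balanced models and planar models with two odd faces.

Each family has a natural successor. An almost balanced graph has *no two disjoint frustrated cycles*, and we may keep only this property. In the plane, we may allow *four odd faces*. The stable set problem remains tractable on both larger classes (Artmann et al., 2017; Fiorini et al., 2026), so complexity theory gives no reason for a relaxation to fail on them.

One way to go beyond TRI is to enlarge the clusters, as in the Sherali–Adams hierarchy (Rowland et al., 2017). Another is to iterate. The constraints that TRI imposes on a model all follow from one round of lift-and-project, or of split cuts, applied to LOC. One might expect a few more rounds to handle the next classes. We show that they do not.

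### 1.1 MAIN RESULTS

Our strongest result is Theorem 9. For every r, it gives a model with O(16^r) variables and no two disjoint frustrated cycles for which r rounds of the Lovász–Schrijver semidefinite operator N₊ are not tight. The model has maximum degree 3 and all its potentials have magnitude 1 or 2.

Theorem 12 shows that no fixed number of rounds of split cuts is tight on this class, or on planar models with four odd faces. The same follows for Chvátal–Gomory cuts. In the plane, the number of rounds thus jumps from one to unbounded between two odd faces and four.

Theorem 14 turns these bounds into a characterization. For signed-minor-closed classes with boundedly many disjoint frustrated cycles, a fixed number of rounds is tight iff deleting boundedly many variables makes every member balanced.

| Signed graph | Rounds of split cuts | Rounds of N₊ |
|---|---|---|
| Balanced | 0 | 0 |
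| No odd-K₄ minor | at most 1 | at most 1 |
| No two disjoint frustrated cycles | Ω(log log n), Thm 12 | Ω(log n), Thm 9 |
| Planar, four odd faces | Ω(log log n), Thm 12 | open |

Table 1: Worst-case number of rounds needed for tightness on n variables. The first two rows were known.

These are bounds on exact tightness for iterated relaxations. They are not Sherali–Adams lower bounds: clusters of size 4 solve the models of Theorem 9 (Lemma 5).

### 1.2 APPROACH AND RELATED WORK

Gerards and Schrijver (1986) showed that one round of Chvátal–Gomory cuts gives the stable set polytope of an odd-K₄-free graph. For graphs with no two disjoint odd cycles, Conforti et al. (2019) gave an extended formulation of size O(n²) and observed that the facets can be complicated. The known graphs of high N₊-rank, such as those of Stephen and Tunçel (1999) and Au and Tunçel (2025), have many disjoint odd cycles. To our knowledge, no unbounded lower bound on N₊-rank or split rank was known for either class studied here.

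In §4 we perturb the moment matrix of a family of maximum stable sets. This idea is from Au and Tunçel (2025, Lemma 13), who apply it to facets. We need a version for faces of any dimension. Our graphs come from line arrangements, nested so that fixing any one variable leaves a smaller arrangement free. Their optimal solutions correspond to one-sided curves, as in Conforti et al. (2019).

In §5 we use Chvátal's (1975) argument for critical graphs, and a convexity step in the spirit of the height lemma of Basu et al. (2012).

## 2 SIGNED GRAPHS & SIGNED MINORS

Each edge of a signed graph is *attractive* or *repulsive*. A cycle is *frustrated*, or *odd*, if it has an odd number of repulsive edges. A signed graph is *balanced* if it has no such cycle, and *almost balanced* if deleting one vertex makes it balanced. *Signed minors* are formed by deletion, by flipping all signs at a vertex, and by contracting attractive edges. We regard an unsigned graph as having all edges repulsive; K₄ signed in this way is the *odd-K₄*.

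We study two classes, both closed under signed minors.

- 𝒫 consists of the signed graphs that can be drawn in the projective plane so that the odd cycles are exactly the one-sided cycles. Two one-sided cycles always meet, so no member has two disjoint odd cycles.
- ℱ consists of the signed graphs that can be drawn in the plane with at most four odd faces.

The odd-K₄ belongs to both. For 𝒫, use its drawing with three quadrilateral faces.

## 3 GRAPHICAL MODELS AND ITERATED RELAXATIONS

A model on G = (V,E) assigns to x ∈ {0,1}^V the score

score(x) = −Σ_v θ_v x_v − Σ_{uv∈E} W_uv y_uv, where y_uv = 1[x_u ≠ x_v].

Potentials are *valid* if W_uv > 0 on attractive edges and W_uv < 0 on repulsive edges. The polytope LOC consists of the (x,y) with

|x_u − x_v| ≤ y_uv ≤ min(x_u + x_v, 2 − x_u − x_v) and 0 ≤ x ≤ 1.

The relaxation 𝓛_k enforces consistent distributions on all clusters of at most k variables, and TRI = 𝓛₃. A relaxation is *tight* if its optimum equals the maximum score.

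**Theorem 1** (Weller, 2016). *LP+LOC is tight for all valid potentials iff G is balanced. LP+TRI is tight for all valid potentials iff G has no odd-K₄ signed minor.*

### 3.1 TWO OPERATORS

Let P be a convex set whose coordinates include x_v for v ∈ V. Let cone(P) = {λ(1,z) : λ ≥ 0, z ∈ P}, with the new coordinate indexed by 0.

The set **N₊(P)** (Lovász and Schrijver, 1991) consists of the z for which there is a positive semidefinite Y with Ye₀ = (1,z) such that, for every v ∈ V,

Y_vv = Y_0v and Ye_v, Y(e₀ − e_v) ∈ cone(P).

The **split closure** (Cook et al., 1990) is the intersection, over all integer vectors π and integers π₀, of

conv{z ∈ P : π·z ≤ π₀ or π·z ≥ π₀ + 1}.

Here π may involve edge coordinates too.

For each v, both sets lie in conv{z ∈ P : x_v ∈ {0,1}}. Now LOC implies the cycle inequalities through the root of the suspension graph, and fixing x_v turns a cycle through v into such a cycle. So one round on LOC implies all cycle inequalities. These describe the projection of TRI (see Weller, 2016, §5), which gives the second row of Table 1.

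### 3.2 STABLE SET MODELS

The *stable set model* of G has W_uv = −1 and θ_v = deg(v) − 1. Its score is Σ_v x_v − 2Σ_{uv∈E} x_u x_v, whose maximum is the stability number α(G). Let

FRAC(G) = {x ∈ [0,1]^V : x_u + x_v ≤ 1 for all uv ∈ E}.

Let STAB(G) be the convex hull of the stable sets. We identify sets with their indicator vectors.

**Lemma 2.**
*(a) If an affine map with integer coefficients sends P into Q, it sends the split closure of P into that of Q.*
*(b) If r rounds of either operator on FRAC(G) leave a point with Σx_v > α(G), then r rounds on LOC are not tight for the stable set model of G.*

*Proof.* For (a), pull back each π along the map. For (b), setting y_uv = x_u + x_v maps FRAC(G) into LOC, and the image of x has score Σx_v. For split cuts, apply (a). For N₊, replace each Y by ΦYΦᵀ, where Φ is the homogenized map. □

## 4 SEMIDEFINITE LIFT-AND-PROJECT

Throughout this section, P_r is the result of r rounds of N₊ on FRAC(G).

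### 4.1 FREE VERTICES

Let X be a nonempty family of maximum stable sets, with centroid c_X. Define

D_r(X) = {d : c_X ± εd ∈ P_r for some ε > 0}.

By convexity this is a linear space. It contains all differences of members of X, and it grows with X.

Call v *r-free for X* if e_v ∈ D_r(X). If some vertex is r-free, then P_r has a point with Σx_v > α(G).

An edge uv is a *swap* of X if two members of X differ by e_u − e_v. Being r-free passes along swaps.

For a set Z and a vertex w, let X[Z,w] be the family of members of X that agree with Z at w.

**Lemma 3.** *Let r ≥ 1. Let A ∈ X contain distinct vertices u₁, u₂ that are joined by a path of swaps of X. Put Z₁ = A ∖ {u₁} and Z₂ = A ∖ {u₁,u₂}. Suppose that for each Z ∈ {Z₁,Z₂} and each vertex w there is B ∈ X[Z,w] with B ⊇ Z, such that all vertices of B ∖ Z are (r−1)-free for X[Z,w]. Then u₁ is r-free for X.*

*Proof.* Write M(B) = (1,B)(1,B)ᵀ, and let Y_X be the average of M(B) over B ∈ X. For small ε > 0, put

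Y = Y_X + εY′, where Y′ = M(Z₂) − 3M(Z₁) + 2M(A).

Then Y₀₀ = 1 and Y_vv = Y_0v.

Consider Ye_w or Y(e₀ − e_w). This vector collects the terms of Y from sets with one prescribed value at w. Let X′ be the members of X with that value. If X′ is empty, the hypothesis shows that the vector is zero. Otherwise Y_X contributes a positive multiple of (1,c_{X′}). By hypothesis, each of Z₁, Z₂, A that contributes differs from c_{X′} by an element of D_{r−1}(X′). So the vector lies in cone(P_{r−1}) for small ε.

A vector h in the kernel of Y_X is an affine function vanishing on X. It has the same coefficient η at u₁ and u₂, so h(Z₁) = −η and h(Z₂) = −2η. Hence hᵀY′h = 4η² − 3η² = η², and Y′h = 0 if η = 0. Modulo the common kernel of the two matrices, Y′ is therefore positive definite on the kernel of Y_X. It follows that Y is positive semidefinite for small ε.

The first column of Y gives c_X + ε(e_{u₁} + d) ∈ P_r, where d = e_{u₁} − e_{u₂}. For small ε, both c_X − εd and c_X − εe_{u₁} lie in STAB(G). Averaging with the first of these gives c_X + (ε/2)e_{u₁} ∈ P_r. □

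### 4.2 GRAPHS FROM LINE ARRANGEMENTS

Take K non-vertical lines in the plane, called *wires*, with no two parallel and no three concurrent. We build a graph G as follows.

- Replace each crossing by a *junction* of four vertices. Each of the two wires receives a *pair*, consisting of a left and a right vertex. One pair is white and the other is black. Join each white vertex to both black vertices.
- Give each wire two white end vertices. Along the wire, join consecutive pairs, and join the extreme pairs to the ends, by paths of length at least 2 on which the colours alternate.
- Join the two ends of each wire by a *closing edge* through the line at infinity.

This draws G in the projective plane with maximum degree 3. Only closing edges join vertices of the same colour. So a cycle is odd iff it is one-sided, and G ∈ 𝒫.

Give each junction edge the crossing point as its *position*. Give the path edges distinct positions, in order, in the interior of their segments of wire.

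Fix a slope σ that no wire has. On each wire, *uphill* is the direction in which the height above a line of slope σ increases. Let M_σ consist of

- the path edges whose white end is uphill of their black end, and
- in each junction, the edge joining the uphill white vertex to the downhill black vertex.

This matching covers every vertex except the downhill end of each wire. The *position of a vertex* for σ is that of its matching edge. An unmatched end is placed at infinity, downhill. Thus each vertex w has two possible positions on its wire, and the choice depends only on whether σ exceeds the slope of that wire. Let I_w be the closed interval between their abscissae.

Call H ⊆ M_σ *closed* if, with each edge, it contains all edges of M_σ positioned further uphill on a wire through that edge's position.

**Lemma 4.** *If H is closed, then the white ends of H and the black ends of M_σ ∖ H form a stable set of size (|V| − K)/2.*

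*Proof.* Each closing edge has an unmatched end, which is not chosen. Consider any other edge outside M_σ whose white end is matched. The position of its black end is reached from that of its white end by moving uphill along wires. So if the white end is chosen, the black end is not. □

**Lemma 5.** *α(G) = (|V| − K)/2, and LP+𝓛₄ is tight for the stable set model of G.*

*Proof.* A junction vertex lies on one path edge. Every other vertex lies on two path or closing edges. Hence

|V| − 2·score(x) = Σ_{uv} (1 − x_u − x_v + 4x_u x_v) + Σ_J (2 − x(J) + 4e_J(x)).

The first sum is over path and closing edges. The second is over junctions J, and e_J(x) counts the edges of J with both ends equal to 1.

Each edge term is at least 1[x_u = x_v]. Each junction term is at least the number of its pairs whose two values differ. These inequalities involve at most four variables each.

A wire has an odd number of path and closing edges. So it has an edge with equal values or a pair with different values, and this is a cycle inequality. Summing over wires bounds the score by (|V| − K)/2 on 𝓛₄. Lemma 4 attains the bound. □

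A *probe* is a non-vertical line that is parallel to no wire and contains no position. The matching edges above a probe form a closed set, so each probe defines a maximum stable set. In a stable set, call a vertex *high* if it is white and present or black and absent, and *low* otherwise. A vertex is high for a probe exactly when it is positioned above that probe.

For a nonempty open set U of non-vertical lines, call a vertex *constant on U* if it has the same value for all probes in U. Let X(U) be the family of maximum stable sets that take this value at every such vertex. Clearly U′ ⊆ U implies X(U′) ⊆ X(U).

We use the following observation repeatedly. Suppose e ∈ M_σ, and a line of slope σ contains the position of e and no other position. Shifting that line slightly up and down gives two probes whose sets differ by swapping the ends of e.

**Lemma 6.** *Let k be a wire that belongs to U. Then swaps of X(U) connect all vertices of k to each other, and to some vertex of every other wire. All vertices of k are 0-free for X(U).*

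*Proof.* Use lines close to k, with slopes just above and just below that of k. Each path edge of k is matched in one of the two cases, so it is a swap. At each junction of k, the two cases match the two vertices of k to the same vertex of the other wire. This proves the first claim.

Let v be an interior vertex of a path of k. It belongs to some member of X(U). Each edge at v is unmatched in one of the two cases, and a probe crossing k near that edge's position then omits both its ends. So no constraint of FRAC(G) involving v is tight on all of X(U). Hence v is 0-free, and so is the rest of k. □

A shear preserves abscissae and heights above lines. We may therefore treat any chosen line as the horizontal axis.

**Lemma 7.** *Suppose no wire is horizontal, and that the position of w for slope 0 is on or above the axis. Then w is high for every probe of positive slope meeting the axis to the right of I_w, and for every probe of negative slope meeting it to the left of I_w. If the position is on or below the axis, the same holds with "low" for "high" and with left and right exchanged.*

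*Proof.* Consider the first case; the others are reflections of it. The probe lies below the axis over I_w, so we are done if w keeps its position. Otherwise the wire of w has slope between 0 and that of the probe. Being on or above the axis somewhere over I_w, the wire is above the axis where the probe meets it. It is therefore above the probe from there leftwards, and in particular over I_w. □

### 4.3 NESTED ARRANGEMENTS

Let U be a nonempty open set of non-vertical lines. A *0-block in U* is a single wire belonging to U.

To form an *r-block in U*, choose a line of U as its axis. Choose two *centres* q₁, q₂ on the axis, with abscissae in (−1,1). For each centre q, choose τ > 0 and a small disc Δ around q such that U contains every line that meets Δ and has slope in [−τ,τ]. Add four wires with slopes

−τ < slope(j′) < slope(j) < 0 < slope(m) < slope(m′) < τ.

The wires j and m cross at q. The wires j′ and m′ cross at a point o just to the left of q, strictly between j and m. Thus j′ passes below q and m′ passes above q. The four wires bound a small quadrilateral F with corners

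q, j∩m′, o, m∩j′,

whose sides lie, in this order, on j, m′, j′ and m.

At o, colour the pair of m′ white. At the other three corners, colour the pair of the wire with smaller slope white. Colours at all other crossings are arbitrary.

Finally, split off four open subsets of U. Each consists of the lines in U whose slope has a prescribed sign and which meet the axis on a prescribed side of [−1,1]. All four are nonempty. Put an (r−1)-block in each.

**General position.** We make all choices generically, first choosing all axes, centres and slopes and the wires other than j′ and m′. We then choose the discs, and lastly the points o. This ensures the following.

1. Each Δ meets only its own four wires. Every line of slope ±τ meeting F crosses all four inside Δ.
2. No wire has slope 0 or ±τ in the coordinates of any block. No line of slope ±τ contains two different positions. The only positions on an axis are its two centres.
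3. For each centre q, every wire not through q has two consecutive path edges positioned on opposite sides of the vertical line through q. They are so close to it that both lie above j and m, or both lie below j and m.

Condition 3 needs O(1) extra edges for each wire and centre. It also gives every wire a position with abscissa in (−1,1). Hence every I_w lies entirely to the left of 1 or entirely to the right of −1.

### 4.4 THE LOWER BOUND

**Lemma 8.** *Let G be built as above. If its arrangement includes an r-block in U, then every vertex of every wire belonging to U is r-free for X(U).*

*Proof.* We use induction on r. Lemma 6 gives the case r = 0, and shows that for r ≥ 1 it suffices to find one r-free vertex.

For slope 0, the matching edge at q_i joins the left vertex b_i of j, which is white, to the left vertex c_i of m, which is black. Perturbing the axis gives four probes in U. Their sets consist of a common part S, one of b₁, c₁, and one of b₂, c₂. We apply Lemma 3 with A = S ∪ {b₁,b₂} and u_i = b_i. These two vertices are connected by swaps, by Lemma 6.

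Fix Z ∈ {S ∪ {b₂}, S} and a vertex w, and write X′ = X(U)[Z,w]. From now on, *free* means (r−1)-free for X′. Let q be a centre at which Z omits both b and c. It suffices to show that one of b, c is free and different from w. Adding such a vertex at each such centre gives the set B required by Lemma 3.

Call an open set U′ ⊆ U *safe* if all its probes agree with Z at w. Then X(U′) ⊆ X′. If w is high in Z, its position for slope 0 is on or above the axis; if it is low, that position is on or below the axis. So by Lemma 7, one of the four subsets containing an (r−1)-block is safe. By induction, the wires of that block are free. Lemma 6 now gives:

(∗) *If a wire has a safe neighbourhood, all its vertices are free.*

**Case 1: w ∉ {b,c}.** By (∗), it suffices to find a safe neighbourhood of j or of m.

- If I_w does not contain the abscissa of q, Lemma 7 provides one.
- If I_w contains that abscissa and w is outside the junction at q, condition 3 applies. Both positions of w lie on the same side of j, m and the axis, so either wire will do.
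- If w is the right vertex of j at q, then for all slopes greater than slope(j) it is positioned on j to the right of q. This is below the axis and below m, so m has a safe neighbourhood. The right vertex of m is symmetric.

**Case 2: w = c.** Here c is high in Z. For slopes less than slope(m), its position is q. So a probe in U with such a slope gives a member of X′ whenever it passes below q. In particular j′ has a safe neighbourhood, and its vertices are free by (∗).

We connect b to j′ by swaps of X′. The route runs along the side of F on j, through the junction at j∩m′, along the side on m′, and into the junction at o.

First use slope −τ, for which uphill is rightwards on all four wires. A line of this slope through any point of the two sides, other than q, passes below q. So all edges of M_{−τ} positioned at those points are swaps of X′. By our choice of colours, they include the edge at j∩m′ joining the right vertex of j to the left vertex of m′. They also include an edge at o joining the right vertex of m′ to j′.

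Each remaining path edge e on the route belongs to M_τ. For slope τ, uphill is leftwards on all four wires. Take the probes of slope τ just above and just below the position of e, and let H and H ∪ {e} be their closed sets. Let E be the set of edges of M_τ positioned in Δ that lie either

- on the side of F along m, excluding q, or
- on or below j′, and not to the right of m∩j′.

Moving leftwards along a wire from a position of E, we stay in this region until we leave Δ, because j′ has the smallest slope of the four wires. After that we are above both probes, by condition 1. Hence H ∪ E and H ∪ E ∪ {e} are closed. They are distinct, since e is positioned strictly above j′ and not on m.

By Lemma 4 they give two maximum stable sets, which differ by swapping the ends of e. They differ from the sets of the two probes only at vertices positioned in Δ. Such vertices are not constant on U, so both sets lie in X(U). The edge matching c lies on the side of F along m, so it belongs to E, and c is high in both sets. Thus e is a swap of X′, and b is free.

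**Case 3: w = b.** Reflect in the axis and exchange the colours. This exchanges j with m, j′ with m′, b with c, and high with low. It preserves the colouring rules at the corners of F. The argument of Case 2 then shows that c is free. □

**Theorem 9.** *For every r ≥ 1 there is a graph G ∈ 𝒫, with maximum degree 3 and O(16^r) vertices, such that N₊^r(FRAC(G)) contains a point with Σx_v > α(G). Hence r rounds of N₊ on LOC are not tight for its stable set model, although it has no two disjoint frustrated cycles.*

*Proof.* Take an r-block in the set of all non-vertical lines. Its number of wires satisfies K₀ = 1 and K_r = 8 + 4K_{r−1}, so K_r < 4^{r+1}. There are fewer centres than wires, so each wire needs O(K_r) vertices. Apply Lemma 8 and Lemma 2(b). □

## 5 SPLIT CUTS

Now let P_r be the r-th split closure of FRAC(G), and put

gap_r(G) = max{Σx_v : x ∈ P_r} − α(G).

Setting a coordinate to zero maps FRAC(G) into itself. By Lemma 2(a) and convexity, P_r is therefore closed under decreasing coordinates towards zero.

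We alternate two steps. The first shows that a large gap survives one more round, and the second makes a small gap large.

### 5.1 SURVIVING ONE ROUND

A graph is *critical* if deleting any edge increases α.

**Lemma 10.** *Let G be connected and critical, with n ≥ 2 vertices. If gap_r(G) ≥ 3, or if G = K₄ and r = 0, then gap_{r+1}(G) ≥ n⁻⁵.*

*Proof.* Write α = α(G). We first show that for every integer vector π there is z ∈ P_r with π·z an integer and Σz_v ≥ α + 1/2.

For K₄, start with the vector whose entries are all 1/2. If necessary, set to zero one coordinate where π is odd.

Otherwise, take x ∈ P_r with Σx_v ≥ α + 3. Suppose the coordinates with π_v > 0 sum to at least 1. Decreasing them continuously by a total of 1 changes π·x by at least 1, so it passes through an integer. The same applies to the coordinates with π_v < 0. If both sums are below 1, set all these coordinates to zero, losing less than 2. This gives z in every case.

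Next, for each edge uv, criticality gives a set S_uv such that S_uv ∪ {u} and S_uv ∪ {v} are maximum stable sets. Let p be the average of S_uv + (e_u + e_v)/2 over all edges. Then STAB(G) contains p + Σ t_uv(e_u − e_v) whenever all |t_uv| ≤ 1/(2|E|). Routing along a spanning tree shows that

p + d ∈ STAB(G) whenever Σd_v = 0 and ‖d‖₁ ≤ 2/n².

Fix a vertex u and put ε = n⁻⁵. Given π and z as above, let t = ε/(Σz_v − α), so that t ≤ 2ε. Define d by

p + εe_u = tz + (1 − t)(p + d).

Then Σd_v = 0 and ‖d‖₁ ≤ (ε + 2εn)/(1 − 2ε) ≤ 2/n². So p + εe_u lies in the convex hull of z and STAB(G), and it survives every split with this π. The point does not depend on π, so it belongs to P_{r+1}. □

### 5.2 AMPLIFYING THE GAP

**Lemma 11.** *Let G be a connected n-vertex graph in 𝒫 or ℱ, and let μ be a positive integer. There is a graph G′ in the same class, with O(μ²n³) vertices, such that gap_r(G′) ≥ μ·gap_r(G) for all r.*

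*Proof.* Put N = 2μn. Define a hexagonal cylinder B with black vertices b_{i,t} and white vertices w_{i,t}, for i ∈ ℤ_N and 1 ≤ t ≤ 2N + 1. Join w_{i,t} to b_{i,t} and, for t ≤ 2N, to b_{i,t+1} and b_{i+1,t+1}. Attach a pendant white vertex to each of b_{1,1}, …, b_{μ,1}. Call the vertices w_{i,2N+1} *terminals*, and draw B in a disc with the terminals on its boundary. Let β be the number of black vertices.

Deleting any μ terminals leaves a graph with a perfect matching. To see this, represent their columns as N < a₁ < … < a_μ ≤ 2N. Let route i occupy column min(i + t − 1, a_i) in row t. In each row these columns increase strictly with i and span less than N, so the routes are disjoint. Match each pendant vertex to its neighbour, and each non-terminal white vertex on a route to the next black vertex on it. Off the routes, match b_{i,t} to w_{i,t}.

Consequently, a stable set of B has at most β + μ vertices. If it has more than β, it omits fewer than μ terminals.

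Form G′ by replacing each vertex v with a copy B_v of B. Replace each edge uv with 2μ parallel, non-crossing edges between terminals of B_u and B_v, using each terminal at most once. Paths between terminals inside a copy have even length. So the new faces are even, the old faces keep their parity, and cycles keep the parity of their images in G. Thus G′ is in the same class as G.

A stable set of G′ cannot have more than β vertices in both of two adjacent copies, since it would then contain both ends of a connecting edge. Hence α(G′) ≤ nβ + μα(G).

Finally, assign x_v to the white vertices of B_v and 1 − x_v to its black vertices. This maps FRAC(G) into FRAC(G′), and the image has coordinate sum nβ + μΣx_v. Apply Lemma 2(a). □

**Theorem 12.** *For each of the classes 𝒫 and ℱ and every r ≥ 1, the class contains a graph G with at most 2^{2^{O(r)}} vertices and gap_r(G) > 0. Hence r rounds of split cuts on LOC are not tight for its stable set model.*

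*Proof.* We construct connected graphs G_r in the class, with n_r vertices and gap_r(G_r) ≥ n_r⁻⁵. Lemma 10 allows G₁ = K₄.

Given G_r, apply Lemma 11 with μ = 3n_r⁵ to obtain G′ with gap_r(G′) ≥ 3. Delete edges, keeping α unchanged, until the graph is critical. This cannot decrease the gap. By Lemma 2(a) applied to projections, the gap is at most the sum of the gaps of the components. Components with no odd-K₄ minor have gap zero, by Theorem 1, §3.1 and Lemma 2(b).

At most one component has an odd-K₄ minor. In 𝒫, at most one component is non-bipartite. In ℱ, a component H with this minor has four odd faces in its own drawing, each containing exactly one odd face of G′. Any other component lies within a single face of H. Three of the odd faces of G′ then lie in one face of that component, so it has at most two odd faces and no odd-K₄ minor.

Some connected critical component therefore has gap_r ≥ 3. Take it as G_{r+1} and apply Lemma 10. We have n_{r+1} = O(n_r¹³), which gives the size bound. Lemma 2(b) gives the last claim. □

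## 6 CLASSES WITH FEW DISJOINT FRUSTRATED CYCLES

*Escher walls* form a family of graphs in 𝒫, indexed by their height. The number of vertices needed to meet all their odd cycles tends to infinity with the height.

**Theorem 13** (Reed, 1999). *For all k and h there is t such that every graph has k disjoint odd cycles, or contains an Escher wall of height h, or becomes bipartite after deleting at most t vertices.*

We also use a theorem of Robertson and Seymour (1988). Any fixed graph drawn in the projective plane can be obtained, together with its drawing, by deletions and contractions from every drawing of sufficiently large face-width. The *face-width* is the least number of vertices met by a one-sided closed curve that meets the drawing only in vertices.

**Theorem 14.** *Let 𝒞 be a signed-minor-closed class with a bound on the number of disjoint frustrated cycles in its members. The following are equivalent.*

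*(i) Some fixed number of rounds of N₊ on LOC is tight for all valid potentials on all members of 𝒞.*

*(ii) The same holds for rounds of split cuts.*

*(iii) There is t such that every member of 𝒞 becomes balanced after deleting at most t vertices.*

*Proof.* Assume (iii). After t rounds of either operator, every remaining point is a convex combination of points of LOC at which the deleted variables are integral (Balas et al., 1993). Fixing these variables turns their edges into singleton potentials on a balanced model. Theorem 1 gives (i) and (ii).

Suppose (iii) fails. Replace each attractive edge by a path of two repulsive edges and apply Theorem 13. It follows that 𝒞 contains signed versions of arbitrarily high Escher walls. A one-sided curve meets every one-sided cycle, so their face-width is unbounded.

Deletions and contractions within a drawing preserve which cycles are one-sided. Hence every member of 𝒫 is a signed minor of one of these walls, and 𝒫 ⊆ 𝒞. Theorems 9 and 12 show that (i) and (ii) fail. □

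## 7 DISCUSSION, FUTURE WORK

Our results limit the signed minors that could replace the odd-K₄ in Theorem 1. If forbidding H guarantees tightness after a fixed number of rounds of N₊, then H ∈ 𝒫. If it does so for split cuts, then H ∈ 𝒫 ∩ ℱ. Otherwise one of our families would avoid H. In particular, forbidding two disjoint frustrated triangles gives no such guarantee, although the hard instances are solvable in polynomial time.

Three questions remain.

(a) Is a fixed Sherali–Adams level tight for all valid potentials on 𝒫, or on ℱ? Lemma 5 shows that the models of Theorem 9 cannot refute this.

(b) Is the number of rounds of N₊ bounded on ℱ? Our construction uses a continuum of directions of one-sided curves, and we have no planar substitute.

(c) What are the true growth rates? We have no matching upper bounds for Theorem 9 or Theorem 12.
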